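# First-Order Adversaries Have a Sharp Threshold, and PGD Is Far Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Madry et al. conjectured that an adversary who only uses loss gradients cannot do significantly better than projected gradient descent (PGD). We study this question for the loss $\|Jx\|_q$ on the $\ell_p$ ball in $\mathbb R^n$, which covers locally linear networks and convex bias-free ReLU networks with one hidden layer. We show that PGD can miss the optimum by a polynomial factor, whereas a power method with memory attains a constant fraction of it from $\tilde O(\sqrt n)$ gradients, at any width. For $(p,q)=(\infty,2)$ and $(2,1)$ the fraction is $\sqrt{2/\pi}$, and we prove unconditionally that any larger constant requires $\Omega(n)$ gradients. For $(p,q)=(\infty,1)$ we place the best fraction between $0.561$ and $0.597$.

## 1 Introduction

The robustness of a neural network is usually measured by attacking it. One searches a small ball around an input for a point of high loss, and reports the best point found. This measurement is only as reliable as the search.

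The standard search is PGD with random restarts. Madry et al. [1] observed that its restarts end at tightly concentrated loss values. They conjectured that PGD is a *universal first-order adversary*: no attack using only gradients of the loss will find significantly better maxima [1, Sec. 3.2]. They also proposed first-order adversaries as an analogue of the polynomial-time adversaries of cryptography.

Read as a mathematical statement, this proposal raises three questions: (i) is PGD competitive with all first-order attacks, (ii) what can a first-order attack guarantee, and (iii) can a good perturbation be hidden from all of them? The relevant budget is $o(n)$ gradients, since $n$ gradients determine a quadratic form completely.

We address these questions for norm losses. Our contributions are the following:

- We give convex losses on which PGD reaches only an $O(n^{-1/10})$ fraction of the optimum, for all step sizes, any number of steps and $\exp(n^{\Omega(1)})$ restarts.
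- We construct an attack with a constant guarantee. For $\ell_1$ losses it uses $\tilde O(\sqrt n)$ gradients and never sees the weights, the hidden activations or the width.
- We prove that improving its constant takes $\Omega(n)$ gradients for $(p,q)=(\infty,2)$ and $(2,1)$, even with unlimited computation. For $(\infty,1)$ our two bounds differ by less than 7%.

## 2 Related Work

PGD is known to fail on obfuscated gradients [2], and it can be improved by changing the surrogate loss or the step size rule [3, 4]. Roth et al. [5] showed that, on a linear region, PGD with infinite step size is Boyd's power method [6] for an operator norm. Tsyganov et al. [7] give a $2\times2$ matrix on which that method fails with constant probability, a failure that restarts repair.

When the matrix is given explicitly, semidefinite programming approximates the $(\infty,2)$ and $(2,1)$ norms within $\sqrt{2/\pi}$ [8, 9], and the $(\infty,1)$ norm within $1/K_G$, where $K_G$ is Grothendieck's constant [10, 11]. Improving the first constant is NP-hard [12, 13], and improving the second is Unique Games hard [14]. These results concern running time and imply no query bounds.

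For eigenvalue problems, known query lower bounds are logarithmic at constant accuracy [15] and linear at polynomially small error [16]. At the other extreme, general convex functions cannot be maximized within a constant factor from polynomially many oracle calls [17].

We know of no earlier sharp constant for gradient queries, and of no constant guarantee from $o(n)$ gradients for $\ell_1$ losses. For $\ell_2$ losses a gradient is a matrix-vector product, and our upper bound is of the kind provided by positive semidefinite program solvers [18]. We include that case because the same proof covers it.

Several ingredients come from earlier work. We use the coupling of two nearby runs from saddle point analysis [19], and a trace potential as in [20]. Our hard instance is a noisy Boolean vector planted in a random subspace [21, 22], combined for $(\infty,1)$ with the operator of Davie and Reeds [23]. We control adaptivity through mutual information, as in [24].

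## 3 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|J\|_{p,q}=\max_{\|x\|_p\le1}\|Jx\|_q$. The constants $c,c_0>0$ and those in $O(\cdot)$ are absolute. We assume $n\ge2$ and $0<\varepsilon\le1/10$. Throughout,
$$(p,q)\in\{(\infty,2),\ (2,1),\ (\infty,1)\}.$$

**Losses.** The adversary maximizes $\ell(x)=\|Jx\|_q$ over $\|x\|_p\le1$. The matrix $J\in\mathbb R^{d\times n}$ has nonzero rows $w_j$, and $d$ is arbitrary. This is the logit or feature matching loss of a network with constant Jacobian $J$ on the perturbation ball [5]. By homogeneity, the radius of the ball plays no role.

The case $q=1$ also covers every network $f(x)=w_0^\top x+\sum_j\max(0,w_j^\top x)$. Indeed,
$$\max\{f(x),f(-x)\}=\tfrac12\sum_j|w_j^\top x|+\Big|\big(w_0+\tfrac12\sum_jw_j\big)^\top x\Big|$$
is an $\ell_1$ loss with the same maximum, and a query to it costs two queries to $f$.

**First-order adversaries.** A query at $x$ returns $\ell(x)$ and $\nabla\ell(x)$. For $q=1$ the gradient is $J^\top\mathrm{sign}(Jx)$, and for $q=2$ the answer is equivalent to $J^\top Jx$. An adversary is a randomized algorithm that makes adaptive queries and outputs $\hat x$ with $\|\hat x\|_p\le1$. Only queries are counted. Its *ratio* is
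$$\inf_J\ \mathbf E\|J\hat x\|_q\,/\,\|J\|_{p,q}.$$

**PGD and the power method.** PGD draws $x_0$ uniformly from the unit $\ell_p$ ball and iterates
$$x_{t+1}=\mathrm{Proj}\Big(x_t+\alpha_t\operatorname*{argmax}_{\|v\|_p\le1}v^\top\nabla\ell(x_t)\Big),$$
where $\mathrm{Proj}$ is the Euclidean projection onto the ball. We allow arbitrary, possibly adaptive, steps $\alpha_t\in(0,\infty]$. Infinite steps give the power method [5, 6]. On an $\ell_r$ ball with $1<r<\infty$, the power method reads, entrywise and up to scaling,
$$y\leftarrow\nabla\ell(v),\qquad v_i\leftarrow\mathrm{sign}(y_i)\,|y_i|^{1/(r-1)}.\tag{1}$$

## 4 PGD Is Not the Strongest First-Order Adversary

### 4.1 A Trap for PGD

Let $A=I+n^{-4/5}\mathbf 1\mathbf 1^\top$. Take $J=A$ for $(p,q)=(\infty,1)$, and $J=A^{1/2}$ otherwise. The good direction is $\mathbf 1$, and the linear power method finds it in a few steps. PGD amplifies it only once, after which the sign nonlinearity freezes the pattern of signs.

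### 4.2 A Power Method with Memory

To keep amplifying weak directions, we smooth both nonlinearities in Eq. 1. The smoothing is determined by a matrix $\Sigma\succ0$ that accumulates the results of earlier runs.

Put $r=2$ if $p=2$, and $r=4+\varepsilon^{-1}\log n$ if $p=\infty$. Define
$$\sigma_j=(w_j^\top\Sigma w_j)^{1/2},\qquad\tau_i=\Sigma_{ii}^{1/2},\qquad F(\Sigma)=\|\sigma\|_q,\qquad C(\Sigma)=\|\tau\|_r.$$
Maximizing $F/C$ is the usual semidefinite relaxation of $\|J\|_{r,q}$. The gain and the cost of adding a vector $v$ to the memory are
$$\Phi(v)=\frac{F(\Sigma+vv^\top)^q-F(\Sigma)^q}{q},\qquad\Psi(v)=\frac{C(\Sigma+vv^\top)^r-C(\Sigma)^r}{r}.$$
The adversary knows $\Psi$, whose gradient is a coordinatewise bijection. For $q=2$, one query gives $\hat g(v)=\nabla\Phi(v)=J^\top Jv$ exactly. For $q=1$ we estimate $\nabla\Phi(v)$ from $m$ queries by
$$\hat g(v)=\frac{\sqrt{\pi/2}}{m}\sum_{l=1}^m g_l\,\nabla\ell(z_l+g_lv),\qquad z_l\sim N(0,\Sigma),\quad g_l\sim N(0,1),\tag{2}$$
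with fresh independent samples at each call. Given a price $\lambda>0$, we iterate
$$v_t=(\nabla\Psi)^{-1}(y_t),\qquad y_{t+1}=\hat g(v_t)/\lambda.\tag{3}$$
At $\Sigma=0$ this reduces to Eq. 1.

Let $\omega=\lceil c_0\varepsilon^{-1}\log(n/\varepsilon)\rceil$ for a large constant $c_0$, and let $m=\lceil\sqrt n\,\omega^{12}\rceil$. Write $B=C^r$ and $\Lambda=\mathrm{diag}(\tau_i^{r-2})$, evaluated at the current $\Sigma$. The attack is as follows.

1. Set $\Sigma=I$. Draw $z\sim N(0,I)$ and set $\lambda=(2\sqrt n\,\ell(z)/\varepsilon)^q$.
2. Perform $\omega^2$ *stages*. A stage replaces $\lambda$ by $e^{-\varepsilon}\lambda$ and then performs $\omega^5$ *rounds*. A round draws $y_0\sim N(0,\omega^{-10}B\Lambda/n)$, runs Eq. 3 for $t=0,\dots,\omega-1$, and adds $v_tv_t^\top$ to $\Sigma$ for one uniformly random $t$ in this range.
3. Round $\Sigma$ to a point of the ball (Sec. A.8).

The analysis rests on two facts. First, each added vector nearly pays for its cost at the current price. Second, a direction that the linearized iteration would amplify must activate one of the nonlinearities, since the iterates stay bounded. Adding an iterate to the memory therefore damps all the leading directions at once, in expectation.

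### 4.3 A Perturbation That Gradients Cannot Find

Let $a=\lfloor\varepsilon^2b\rfloor$, let $G_0\in\mathbb R^{a\times b}$ be standard Gaussian, and let $u$ be a uniform unit vector in $\mathbb R^a$. Put
$$G=(I-uu^\top)G_0+u\xi^\top.\tag{4}$$
Under the *null law* $Q$, we take $\xi\sim N(0,I_b)$, so $G$ is standard Gaussian and independent of $u$. Under the *planted law* $P$, we take $\xi=\sqrt{1-\varepsilon^2}\,s+\varepsilon g$, with $s$ uniform in $\{\pm1\}^b$ and $g\sim N(0,I_b)$. All draws are independent.

The norm $\|G\|_{\infty,2}$ is about $\sqrt{2/\pi}\,b$ under $Q$ and about $b$ under $P$. Reaching squared overlap $\kappa$ with $u$ requires relative entropy of order $\kappa a$ between the two laws of the observations. Until that overlap is reached, a small linear number of queries yields essentially only $O(\kappa^3b)$. For small $\kappa$ this is not enough.

The following theorem collects the three results. It is proved in the Appendix.

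> **Theorem 1.** Let $\rho_-=\rho_+=\sqrt{2/\pi}$ for $(p,q)\in\{(\infty,2),(2,1)\}$. Let $\rho_-=1/K_G>0.561$ and $\rho_+=0.597$ for $(p,q)=(\infty,1)$.
>
> **(i)** For all large $n$ there is $J\in\mathbb R^{n\times n}$ such that, with probability at least $1-\exp(-cn^{1/10})$ over $x_0$, every PGD iterate satisfies $\ell(x_t)\le2n^{-1/10}\|J\|_{p,q}$, for all step sizes.
>
> **(ii)** Some adversary has ratio at least $\rho_--\varepsilon$ and makes $(\varepsilon^{-1}\log n)^{O(1)}$ queries if $q=2$, and $\sqrt n\,(\varepsilon^{-1}\log n)^{O(1)}$ queries if $q=1$.
>
> **(iii)** There is $c_\varepsilon>0$ such that, for all large $n$, every adversary making at most $c_\varepsilon n$ queries has ratio at most $\rho_++\varepsilon$. This holds even if it may also query arbitrary products $Jx$ and $J^\top y$.

*Table 1: Worst-case fraction of the optimal loss. The constants hold up to any fixed $\varepsilon$.*

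| Ball | Loss | PGD | Attainable | Queries used | Limit for $o(n)$ queries |
|---|---|---|---|---|---|
| $\ell_\infty$ | $\ell_2$ | $O(n^{-1/10})$ | $\sqrt{2/\pi}$ | $\mathrm{polylog}\,n$ | $\sqrt{2/\pi}$ |
| $\ell_2$ | $\ell_1$ | $O(n^{-1/10})$ | $\sqrt{2/\pi}$ | $\tilde O(\sqrt n)$ | $\sqrt{2/\pi}$ |
| $\ell_\infty$ | $\ell_1$ | $O(n^{-1/10})$ | $1/K_G$ | $\tilde O(\sqrt n)$ | at most $0.597$ |

**In summary**, PGD is not universal, even for convex losses. In the first two rows of Table 1, the power method with memory has the best worst-case ratio of any adversary with a sublinear budget.

## 5 Conclusion

We disproved the universality of PGD as a worst-case statement, and determined the exact strength of sublinear first-order adversaries in two basic settings. We did not determine the constant for $(\infty,1)$, nor whether the factor $\sqrt n$ is necessary for $\ell_1$ losses. The bounds are asymptotic, with large logarithmic factors. Our hard instances have $\Theta(n)$ outputs or hidden units, and they do not show how far PGD is from optimal on a particular trained network.

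## Broader Impact

Agreement among many PGD restarts does not certify robustness, and our results quantify how misleading it can be. Stronger attacks can be misused. The one given here is a theoretical construction, and its main use is to calibrate robustness evaluations.

## A Appendix

**Section A.1** analyzes the trap. **Sections A.2–A.5** analyze the power method with memory. **Sections A.6–A.7** treat the planted model, and **Section A.8** completes the proof of Theorem 1.

### A.1 Trap Lemma

**Lemma 1 (Trap).** *The matrices of Sec. 4.1 satisfy Theorem 1(i).*

*Proof.* Put $\beta=n^{-4/5}$, $h=n^{11/20}$ and $S(x)=\sum_ix_i$, so that $(Ax)_i=x_i+\beta S(x)$. Testing with $\mathbf 1$ and using duality gives
$$\|A\|_{\infty,1}\ge n^{6/5},\qquad\|A^{1/2}\|_{2,1}=\|A^{1/2}\|_{\infty,2}\ge n^{3/5}.$$

**Case $p=\infty$.** The signs of $x_0$ are independent of its magnitudes. By Hoeffding's inequality and a union bound, the following hold with the stated probability:

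- $|S(x_0)|\le h$;
- at most $2\beta hn$ coordinates have $|x_{0,i}|\le\beta h$;
- $\big|\sum_{i:|x_{0,i}|<t}\mathrm{sign}(x_{0,i})\big|\le h$ for all $t$.

Let $s=\mathrm{sign}(Ax_0)$. It differs from $\mathrm{sign}(x_0)$ only where $|x_{0,i}|\le\beta h$. Hence, for large $n$ and all $t$,
$$\Big|\sum_{i:\,s_ix_{0,i}<t}s_i\Big|\le h+4\beta hn\le\frac1{4\beta}.$$
In particular $\mathrm{sign}(As)=s$.

Consider the path $x(\theta)=\mathrm{Proj}(x_0+\theta s)$. Coordinate $i$ moves while $s_ix_{0,i}<1-\theta$. Thus $\beta S(x(\theta))$ is $\frac14$-Lipschitz and is constant for $\theta\ge2$, so its absolute value stays below $1$. The quantity $s_i(Ax(\theta))_i$ starts positive and increases while coordinate $i$ moves. Afterwards it is at least $1-\beta|S(x(\theta))|>0$.

So $\mathrm{sign}(Ax(\theta))=s$ along the path. The gradient is $As$ for $q=1$ and a positive multiple of $Ax(\theta)$ for $q=2$. In both cases its sign is $s$, so PGD stays on the path. There $\|Ax\|_1\le2n$ and $x^\top Ax\le n+1/\beta\le2n$.

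**Case $p=2$.** Up to a positive factor, $Jx_0$ is distributed as $g+\sqrt\beta g_0\mathbf 1$, with $g,g_0$ independent standard Gaussians. Let $s=\mathrm{sign}(Jx_0)$. With the stated probability, $|g_0|\le n^{1/20}$ and
$$|S(s)|\le\sqrt\beta\,n^{21/20}+h<1/\beta.$$
Then $J$ maps both $x_0$ and $Js$ to vectors with sign pattern $s$. On the cone they generate, the gradient is $Js$, so PGD stays in this cone. There $\ell(x)=s^\top Jx\le(s^\top As)^{1/2}\le\sqrt{2n}$. ∎

### A.2 Basic Estimates

Let $N=\|J\|_{r,q}$ and $K=2\sqrt r$. Note that $2q\le r\le\omega$ and $N\ge e^{-\varepsilon}\|J\|_{p,q}$. Define
$$R=\sum_j\sigma_j^{q-2}w_jw_j^\top,\qquad M=\Lambda^{-1/2}R\Lambda^{-1/2},\qquad\mu=\lambda_{\max}(M),$$
and write $|v|_\Lambda=|\Lambda^{1/2}v|$ and $|y|_*=|\Lambda^{-1/2}y|$. As $\Sigma$ grows, $R$ decreases and $\Lambda$ increases, so $\mu$ never increases.

**Lemma 2 (Scales and noise).** *For every $\Sigma\succ0$:*

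*(a) $\|Jx\|_q^2\le\mu F^{2-q}|x|_\Lambda^2$ for all $x$, and $N^2\le\mu F^{2-q}C^{r-2}$.*

*(b) $F\le KNC$ and $(NC)^q\le K\mu B$.*

*(c) The error $e(v)=\hat g(v)-\nabla\Phi(v)$ has mean zero. If $v$ and $v'$ are evaluated with the same samples, then*
$$\mathbf E|e(v)|_*^2\le\frac{2K^2\mu^2B}m,\qquad\mathbf E|e(v)-e(v')|_*^2\le\frac{4K\mu^2\sqrt B}m|v-v'|_\Lambda.$$

*Proof.* (a) We have $\|Jx\|_q^2\le F^{2-q}x^\top Rx$, by Cauchy–Schwarz if $q=1$ and with equality if $q=2$. Hölder's inequality gives $|x|_\Lambda^2\le C^{r-2}\|x\|_r^2$.

(b) For $z\sim N(0,\Sigma)$,
$$F/2\le(\mathbf E\|Jz\|_q^q)^{1/q}\le N(\mathbf E\|z\|_r^r)^{1/r}\le\sqrt r\,NC.$$
Substituting this into (a) gives the second bound.

(c) The error vanishes for $q=2$, so let $q=1$. Put $t_j=w_j^\top v$ and $X_j=\sqrt{\pi/2}\,g\,\mathrm{sign}(w_j^\top z+gt_j)$. One sample of Eq. 2 equals $J^\top X$. We have $\mathbf EX_j=t_j(\sigma_j^2+t_j^2)^{-1/2}$, so the estimate is unbiased. Also $\mathbf EX_j^2=\pi/2$.

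The density of $w_j^\top z$ is at most $1/(\sqrt{2\pi}\sigma_j)$. With $t'_j,X'_j$ defined from $v'$, this gives
$$\mathbf E(X_j-X_j')^2\le2\pi\,\mathbf E|g|^3\,\frac{|t_j-t_j'|}{\sqrt{2\pi}\,\sigma_j}=\frac{4|t_j-t_j'|}{\sigma_j}.$$
The matrix $\mathrm{diag}(\sigma)^{-1/2}J\Lambda^{-1/2}$ has spectral norm $\sqrt\mu$, so $|J^\top X|_*^2\le\mu\sum_j\sigma_jX_j^2$ for every vector $X$. The two variances are therefore at most $\pi\mu F/(2m)$ and $4\mu\|J(v-v')\|_1/m$. Now use (a) and the bound $F\le K^2\mu B$ from (b). ∎

Let $R_v,\Lambda_v$ denote $R,\Lambda$ at $\Sigma+vv^\top$. We measure the damping caused by $v$ with the positive semidefinite matrices
$$D_1(v)=\mu^{-1}\Lambda^{-1/2}(R-R_v)\Lambda^{-1/2},\qquad D_2(v)=I-\Lambda\Lambda_v^{-1},\qquad D=D_1+D_2.$$

**Lemma 3 (Secants).** *We have $0\preceq\nabla^2\Phi\preceq\mu\Lambda$ and $\nabla^2\Psi\succeq\Lambda$. For all $v,v'$ there are $0\preceq\Delta\preceq M$ and $0\preceq\Theta\preceq I$ such that*
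$$\begin{aligned}\Lambda^{-1/2}(\nabla\Phi(v)-\nabla\Phi(v'))&=(M-\Delta)\Lambda^{1/2}(v-v'),\\ \Lambda^{1/2}(v-v')&=(I-\Theta)\Lambda^{-1/2}(\nabla\Psi(v)-\nabla\Psi(v')),\end{aligned}$$
*and $\Delta/\mu+\Theta\preceq3D(v)+3D(v')$.*

*Proof.* For $q=2$ take $\Delta=0$. For $q=1$, the coefficient of $w_j$ in $\nabla\Phi(v)$ is $t(\sigma_j^2+t^2)^{-1/2}$, evaluated at $t=w_j^\top v$. Its derivative is $(1-\theta(t))^3/\sigma_j$, where $\theta(t)=1-\sigma_j(\sigma_j^2+t^2)^{-1/2}$. The number $\theta(t)$ is exactly the relative decrease of the $j$-th coefficient from $R$ to $R_v$. It increases with $|t|$, so the secant slope between $t$ and $t'$ lies in
$$\sigma_j^{-1}\big[\max\{0,\,1-3\theta(t)-3\theta(t')\},\ 1\big].$$
This gives the claims about $\Phi$, with $\Delta/\mu\preceq3D_1(v)+3D_1(v')$.

The $i$-th coordinate of $\nabla\Psi$ is $v_i(\tau_i^2+v_i^2)^{(r-2)/2}$. Put $\chi=(1+v_i^2/\tau_i^2)^{(r-2)/2}$, so that $D_2(v)_{ii}=1-1/\chi$. The derivative of this coordinate, divided by $\Lambda_{ii}$, is
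$$\chi\Big(1+\frac{(r-2)v_i^2}{\tau_i^2+v_i^2}\Big)\in[1,\ \chi(1+2\log\chi)]\subseteq[1,\chi^3].$$
Since $\chi^{-3}\ge1-3D_2(v)_{ii}$ and $\chi$ is nondecreasing in $|v_i|$, the mean value theorem gives a diagonal $\Theta\preceq3D_2(v)+3D_2(v')$. ∎

### A.3 Profit Lemma

In this section and the next, expectations are over a single round, with $\Sigma$ and $\lambda$ fixed.

**Lemma 4 (Profit).** *Suppose $\mu\le2\lambda$. There is a random variable $Z\ge0$ with $\mathbf EZ\le17\omega^{-10}B$ such that*
$$\Psi(v_t)\le\Phi(v_t)/\lambda+Z\qquad\text{for all }t<\omega.$$
*Moreover, $\mathbf E|y_\omega|_*^2=O(r^2B)$.*

*Proof.* Let $H=\Phi/\lambda-\Psi$, and let $e_t$ be the estimation error at step $t$. By convexity, $H(v_0)\ge-y_0^\top v_0\ge-|y_0|_*^2$. Since $\lambda\nabla\Psi(v_{t+1})=\nabla\Phi(v_t)+e_t$, convexity of $\Phi$ and strong convexity of $\Psi$ give
$$H(v_{t+1})-H(v_t)\ge-\frac{e_t^\top(v_{t+1}-v_t)}\lambda+\frac{|v_{t+1}-v_t|_\Lambda^2}2\ge-\frac{|e_t|_*^2}{2\lambda^2}.$$
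Take $Z=|y_0|_*^2+\sum_{t<\omega}|e_t|_*^2/(2\lambda^2)$. Lemma 2(c) gives $\mathbf EZ\le(\omega^{-10}+16r\omega/m)B\le17\omega^{-10}B$.

Next, $\Phi(v)\le N^q\|v\|_r^q$ and $\Psi(v)\ge\|v\|_r^r/r$. Using $q\le r/2$ and Lemma 2(b),
$$\Phi(v)/\lambda\le2KB\Big(1+\sqrt{r\Psi(v)/B}\Big).$$
Hence $\psi=\mathbf E\Psi(v_{\omega-1})/B$ satisfies $\psi\le2K(1+\sqrt{r\psi})+1$. So $\psi=O(r^2)$ and $\mathbf E\Phi(v_{\omega-1})=O(r^2\lambda B)$. As $\Phi\ge0$ and $\nabla^2\Phi\preceq\mu\Lambda$, we have $|\nabla\Phi|_*^2\le2\mu\Phi$. Together with Lemma 2(c), this bounds $\mathbf E|y_\omega|_*^2$. ∎

### A.4 Damping Lemma

**Lemma 5 (Damping).** *Suppose $e^\varepsilon\lambda<\mu\le2\lambda$. Let $u$ be a unit eigenvector of $M$ with eigenvalue at least $(1-\frac1{8\omega})\mu$. The vector $v$ added in the round satisfies*
$$\mathbf E\,u^\top D(v)u\ge\frac1{768\,\omega^2}.$$

*Proof.* Couple the run with a second run $(y'_t,v'_t)$ that uses the same samples in Eq. 2. Obtain $\Lambda^{-1/2}y'_0$ by reflecting $\Lambda^{-1/2}y_0$ in the hyperplane $u^\perp$. The two runs have the same law. Put
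$$h_t=(\lambda/\mu)^t\Lambda^{-1/2}(y_t-y_t').$$
Lemma 3, applied to $v_t$ and $v'_t$, gives
$$h_{t+1}=A_th_t+\eta_t,\qquad A_t=\mu^{-1}(M-\Delta_t)(I-\Theta_t),\qquad\|A_t\|_{2,2}\le1.$$
Given the past, the noise $\eta_t$ has mean zero. By Lemma 2(c), its conditional second moment is at most $\beta|h_t|$, where $\beta=4K\sqrt B/m$.

Put $d_t=u^\top(\Delta_t/\mu+\Theta_t)u$. Since $|\Delta_tu|^2\le\mu\,u^\top\Delta_tu$ and $|\Theta_tu|^2\le u^\top\Theta_tu$,
$$|A_t^\top u-u|\le\frac1{8\omega}+\frac{|\Delta_tu|}\mu+|\Theta_tu|\le\frac1{8\omega}+\sqrt{2d_t}.\tag{5}$$

The vector $h_0$ is parallel to $u$. With probability at least $1/2$, its length is at least $\delta=\omega^{-5}\sqrt{B/n}$. Condition on a value of $y_0$ with this property, write $\mathbf E_0$ for the conditional expectation, and choose the sign of $u$ so that $h_0=|h_0|u$.

The inequality $\mathbf E_0|h_{t+1}|^2\le\mathbf E_0|h_t|^2+\beta\,\mathbf E_0|h_t|$ shows that $(\mathbf E_0|h_t|^2)^{1/2}$ grows by at most $\beta/2$ per step. Our choice of $m$ ensures $\beta\omega\le\delta$; this is the only use of the factor $\sqrt n$. So $(\mathbf E_0|h_t|^2)^{1/2}\le2|h_0|$ for all $t\le\omega$. Summing the expected increments of $u^\top h_t$, and using Eq. 5 and Cauchy–Schwarz, we obtain
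$$\frac{\mathbf E_0|h_\omega|}\delta\ge\frac{\mathbf E_0\,u^\top h_\omega}{|h_0|}\ge\frac34-2\sum_{t<\omega}\sqrt{2\,\mathbf E_0d_t}.$$
Integrate over these values of $y_0$ and apply Jensen's inequality. With $\bar d=\omega^{-1}\sum_{t<\omega}\mathbf Ed_t$, this yields
$$\mathbf E|h_\omega|/\delta\ge\tfrac38-2\omega\sqrt{2\bar d}.$$
By Lemma 4, the left side is $O(e^{-\varepsilon\omega}r\,\omega^5\sqrt n)$, which is at most $1/8$ for large $c_0$. Hence $\bar d\ge1/(128\omega^2)$. Finally, Lemma 3 and the equality in law of the two runs give $\bar d\le6\,\mathbf E\,u^\top D(v)u$. ∎

### A.5 Value of the Final Memory

**Lemma 6 (Relaxation).** *With probability at least $1-4\varepsilon$, the final $\Sigma$ satisfies $F/C\ge(1-4\varepsilon)N$.*

*Proof.* **Initial price.** The subscript $0$ refers to $\Sigma=I$. We have $\mu_0\le\operatorname{tr}R_0=F_0^q$ and $F_0\le2\sqrt n\|J\|_{2,q}$. By duality, $\ell(z)\ge\|J\|_{2,q}|x^\top z|$ for some fixed unit vector $x$. Also $\mathbf E\ell(z)\le F_0$. Gaussian anticoncentration and Markov's inequality show that, with probability at least $1-2\varepsilon$,
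$$\mu_0\le\lambda_0\le4n\varepsilon^{-4}F_0^q.\tag{6}$$

**One stage.** We claim that a stage at price $\lambda$ that starts with $\mu\le e^{2\varepsilon}\lambda$ ends with $\mu\le e^\varepsilon\lambda$, except with probability $\varepsilon/\omega^2$.

Let $\nu=\lceil8\omega\log n\rceil$ and $W=\operatorname{tr}M^\nu$. If $0\preceq X\preceq M$, then $\operatorname{tr}X^\nu\le\operatorname{tr}(M^{\nu-1}X)$. To see this, take the trace in an eigenbasis of $X$ and use $x^\top M^{\nu-1}x\ge(x^\top Mx)^{\nu-1}$ for unit $x$.

Let $W'$ be the potential after adding $v$. It is at most the value obtained by updating only $R$, and at most the value obtained by updating only $\Lambda$. Apply the trace inequality to $X=M-\mu D_1(v)$ and to $X=M^{1/2}(I-D_2(v))M^{1/2}$. Averaging the two bounds and using $\mu M^{\nu-1}\succeq M^\nu$ gives
$$W'\le W-\tfrac12\operatorname{tr}(M^\nu D(v)).$$
Eigenvalues below $(1-\frac1{8\omega})\mu$ contribute at most $\mu^\nu$ to $W$, so the others contribute at least $W/2$. By Lemma 5,
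$$\mathbf EW'\le\Big(1-\frac1{3072\,\omega^2}\Big)W\qquad\text{whenever }\mu>e^\varepsilon\lambda.$$
If the stage fails, this condition holds in every round, because $\mu$ never increases. The potential then starts at most $n(e^{2\varepsilon}\lambda)^\nu$ and ends above $(e^\varepsilon\lambda)^\nu$. By Markov's inequality, failure has probability at most $n\exp(\varepsilon\nu-\omega^3/3072)\le\varepsilon/\omega^2$.

**Accounting.** Assume that Eq. 6 holds and that no stage fails. Then $\mu\le e^{2\varepsilon}\lambda\le2\lambda$ in every round. By Lemma 4, the sum of $Z/B$ over the rounds with $\mu\le2\lambda$ has expectation at most $17\omega^{-3}\le\varepsilon^2$. Excluding a further event of probability $\varepsilon$, this sum is at most $\varepsilon$.

In a round that changes $F,C$ to $F',C'$, we have
$$C'^2-C^2\le2C^{2-r}\Psi(v)\le\frac{2e^{2\varepsilon}F^{2-q}\Phi(v)}{N^2}+\frac{2C^2Z}B\le e^{2\varepsilon}\frac{F'^2-F^2}{N^2}+\frac{2C^2Z}B.$$
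The first step uses concavity of $x^{2/r}$, the second uses Lemmas 4 and 2(a), and the third uses convexity of $x^{2/q}$. Summing over all rounds, the final values satisfy
$$(1-2\varepsilon)C^2-C_0^2\le e^{2\varepsilon}F^2/N^2.$$
It remains to bound $C_0=n^{1/r}$. At the end, $\mu\le2\lambda_0e^{-\varepsilon\omega^2}$. Lemma 2(b) gives $C^{r-q}\ge N^q/(K\mu)$ and $F_0\le KNC_0$. With Eq. 6, and for large $c_0$,
$$(C/C_0)^{r-q}\ge\frac{\varepsilon^4e^{\varepsilon\omega^2}}{8n^2K^3}\ge\varepsilon^{-r}.$$
Thus $C_0\le\varepsilon C$, and $F/C\ge e^{-\varepsilon}\sqrt{1-3\varepsilon}\,N\ge(1-4\varepsilon)N$. ∎

### A.6 From Matrix Queries to Linear Measurements

We now turn to the model of Eq. 4. Consider an algorithm that makes at most $k$ queries, each a *left* query $G^\top y$ or a *right* query $Gx$. Fix $\kappa\in(0,1/4]$. Let $U$ be the span of the left query vectors, with orthogonal projection $\Pi_U$. We *abort* the run just before answering a query that would make $|\Pi_Uu|^2>\kappa/(1+\kappa)$. Let
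$$Y=\sqrt\kappa\,\xi+g'',\qquad g''\sim N(0,I_b)\text{ independent of all other draws}.$$

**Lemma 7 (Simulation).** *The possibly aborted run can be simulated from $u$, $Y$, independent randomness, and at most $k$ adaptive linear measurements of $\xi$. The simulator does not depend on the law of $\xi$.*

*Proof.* Fix $u$ and $\xi$. Answers are linear in the queries, so the simulator can apply Gram–Schmidt and discard redundant queries. We may thus assume that the right queries $x_i$ are orthonormal. Since $u\notin U$ before an abort, we may also assume that the left queries are $y_j=c_ju+y'_j$, with $y'_j$ orthonormal in $u^\perp$. Their Gram matrix is $I+cc^\top$, where $c=(c_j)_j$. Hence $|\Pi_Uu|^2=|c|^2/(1+|c|^2)$, and the answered queries satisfy $\sum_jc_j^2\le\kappa$.

View $(I-uu^\top)G_0$ as a standard Gaussian map from $\mathbb R^b$ to $u^\perp$. Given the past, its block between the orthogonal complements of the earlier $x_i$ and the earlier $y'_j$ is still standard Gaussian, by induction and rotation invariance. This determines the law of each new answer.

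- For a right query $x_i$, the component along $u$ is $\xi^\top x_i$. The component along an earlier $y'_j$ is $(G^\top y_j)^\top x_i-c_j\xi^\top x_i$. The rest is fresh Gaussian noise. One measurement therefore suffices.
- For a left query $y_j$, the components along earlier $x_i$ are already known. The rest is the projection of $c_j\xi+g_j$, with $g_j$ a fresh standard Gaussian vector.

It remains to generate $c_j\xi+g_j$. The simulator keeps an unrevealed vector $Y'\sim N(\sqrt{\kappa'}\xi,I)$, starting from $Y'=Y$ and $\kappa'=\kappa$. It draws a fresh $z\sim N(0,I)$. If $c_j=0$, it releases $z$. Otherwise it releases the first and keeps the second of
$$\frac{c_jY'+\sqrt{\kappa'-c_j^2}\,z}{\sqrt{\kappa'}},\qquad\frac{\sqrt{\kappa'-c_j^2}\,Y'-c_jz}{\sqrt{\kappa'}}.$$
Given $\xi$ and the past, these are independent Gaussians with identity covariance and means $c_j\xi$ and $\sqrt{\kappa'-c_j^2}\,\xi$. The simulator continues with $\kappa'-c_j^2$ in place of $\kappa'$. ∎

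**Lemma 8 (Measurements).** *If a procedure observes $Y$ and makes $k$ adaptive linear measurements of $\xi$, where $1\le k\le b$, then the laws of its observations satisfy*
$$\mathrm{KL}(P\|Q)=O\Big(\kappa^3b+k\log\frac{2b}{k\varepsilon^2}\Big).$$

*Proof.* Condition on the procedure's own randomness. We may assume that the measurement vectors $x_1,\dots,x_k$ are orthonormal. Let $\Pi$ project onto their span. Put $\tilde\xi=\xi-\sqrt\kappa\,Y/(1+\kappa)$ and $X_i=x_i^\top\tilde\xi$. The observations are equivalent to $(Y,X)$.

Under $Q$, the vector $X$ has law $N(0,I_k/(1+\kappa))$ and is independent of $Y$. Write $\mathsf h$ for differential entropy, and take all expectations and entropies under $P$. Then
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P_Y\|Q_Y)+\frac k2\log\frac{2\pi}{1+\kappa}+\frac{1+\kappa}2\mathbf E|X|^2-\mathsf h(X|Y).\tag{7}$$

**The law of $Y$.** Let $\zeta=\sqrt{1-\varepsilon^2}$ and $t=\kappa\zeta^2/(1+\kappa)\le\kappa$. Each $Y_i/\sqrt{1+\kappa}$ is the sum of $\sqrt t\,s_i$ and an independent $N(0,1-t)$ variable. Expanding in Hermite polynomials, its $\chi^2$-divergence from $N(0,1)$ is
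$$\sum_{j\ge1}t^j\,(\mathbf E\,\mathrm{He}_j(s_i))^2/j!.$$
This series converges for $|t|<1$ by Mehler's formula, and its first three terms vanish. Hence $\mathrm{KL}(P_Y\|Q_Y)=O(\kappa^4b)$.

**The entropy.** Gaussian conditioning on $(s,Y)$ gives
$$\tilde\xi=\frac{\zeta}{1+\kappa\varepsilon^2}(s-\beta_1Y)+\sqrt V\,g',\qquad\beta_1=\frac{\sqrt\kappa\,\zeta}{1+\kappa},\qquad V=\frac{\varepsilon^2}{1+\kappa\varepsilon^2},$$
where $g'$ is standard Gaussian and independent of $(s,Y)$. Given $(s,Y)$, each $x_i$ depends only on the earlier values $x_l^\top g'$. So the values $x_i^\top g'$ are independent standard Gaussians. It follows that $\mathbf E|\Pi g'|^2=k$ and
$$\mathsf h(X|Y)\ge\mathsf h(X|Y,s)=\tfrac k2\log(2\pi eV).$$
Also $\mathbf E|X|^2\le\mathbf E|\tilde\xi|^2\le b$, so $\mathsf h(X|Y)\le\frac k2\log(2\pi eb/k)$. The mutual information therefore satisfies
$$I(s;X|Y)\le\tfrac k2\log\frac b{kV}.$$

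**The second moment.** Let $\bar s=\mathbf E[s|Y]=\tanh(\beta_2Y)$, where $\beta_2=\sqrt\kappa\,\zeta/(1+\kappa\varepsilon^2)$. From $|\beta_2-\beta_1|\le\kappa^{3/2}$ and $|\tanh x-x|\le|x|^3/3$, we get $\mathbf E|\bar s-\beta_1Y|^2=O(\kappa^3b)$.

Given $Y$, the coordinates of $s-\bar s$ are independent and $1$-subgaussian. For any fixed projection $\Pi_0$ of rank $k$ and an independent $z\sim N(0,I_b)$,
$$\mathbf E\big[e^{|\Pi_0(s-\bar s)|^2/4}\,\big|\,Y\big]=\mathbf E\big[e^{z^\top\Pi_0(s-\bar s)/\sqrt2}\,\big|\,Y\big]\le\mathbf Ee^{|\Pi_0z|^2/4}=2^{k/2}.$$
The Donsker–Varadhan inequality states that $\mathbf E_{P'}f\le\mathrm{KL}(P'\|Q')+\log\mathbf E_{Q'}e^f$. Apply it, given $Y$, to the joint law of $(s,X)$ and the product of its marginals. Since $\Pi$ is a function of $(Y,X)$,
$$\mathbf E|\Pi(s-\bar s)|^2\le4I(s;X|Y)+2k\log2.$$
Finally,
$$|X|=|\Pi\tilde\xi|\le|\Pi(s-\bar s)|+|\bar s-\beta_1Y|+|\Pi g'|.$$
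Substituting these bounds into Eq. 7, with $V\ge\varepsilon^2/2$, proves the lemma. ∎

### A.7 Hiding Lemma

**Lemma 9 (Hiding).** *There is $c'_\varepsilon>0$ such that the following holds for all large $b$. If a test makes at most $c'_\varepsilon b$ left or right queries, and accepts under $Q$ with probability at most $be^{-a/2}$, then it accepts under $P$ with probability at most $\varepsilon$.*

*Proof.* Let $k=\lfloor c'_\varepsilon b\rfloor$, and let $\mathcal E$ be the event that the run aborts or accepts. Under $Q$, the final space $U$ of the run without aborts is independent of $u$ and has dimension at most $k$. If $k\le\kappa a/8$, concentration on the sphere bounds the probability of an abort by $2e^{-c\kappa a}$. Thus $\log(1/Q(\mathcal E))=\Omega(\kappa\varepsilon^2b)$ for large $b$.

By Lemmas 7 and 8 and the data processing inequality,
$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal E))}=O\Big(\frac{\kappa^2}{\varepsilon^2}+\frac{c'_\varepsilon}{\kappa\varepsilon^2}\log\frac2{c'_\varepsilon\varepsilon^2}\Big).$$
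Choose first $\kappa$ and then $c'_\varepsilon$ so small that this is at most $\varepsilon$ and $k\le\kappa a/8$. Acceptance by the original test implies $\mathcal E$. ∎

### A.8 Proof of Main Theorem

Part (i) is Lemma 1. We prove the other two parts with error $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

**Part (ii).** Steps 1 and 2 of the attack use $1+\omega^8$ queries for $q=2$, and $1+m\omega^8$ queries for $q=1$. By Lemma 6, with probability $1-O(\varepsilon)$ we have $F/C\ge(1-O(\varepsilon))\|J\|_{p,q}$. Rescale $\Sigma$ so that $C=1$. If $p=\infty$, also raise all its diagonal entries to $1$, which cannot decrease $F$. It remains to round without access to $J$.

*Case $(2,1)$.* Draw a vector from $N(0,\Sigma)$ reweighted by its Euclidean length, and output its normalization. With $z\sim N(0,\Sigma)$, the expected loss is $\mathbf E\|Jz\|_1/\mathbf E|z|\ge\sqrt{2/\pi}\,F$.

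*Case $(\infty,2)$.* Let $x=\mathrm{sign}(z)$ with $z\sim N(0,\Sigma)$. As in [8], $\mathbf Exx^\top=\frac2\pi\arcsin[\Sigma]\succeq\frac2\pi\Sigma$, with the arcsine taken entrywise. So $\mathbf E\ell(x)^2\ge\frac2\pi F^2$. Since $\ell(x)\le\|J\|_{\infty,2}$, each sample satisfies
$$\ell(x)^2\ge\tfrac2\pi F^2-\varepsilon\|J\|_{\infty,2}^2$$
with probability at least $\varepsilon$. Output the best of $\omega$ independent samples.

*Case $(\infty,1)$.* Grothendieck's inequality, in its dual form, states that for finite families of unit vectors $a_i,b_l$ there are random signs with $\mathbf Ex_iy_l=a_i^\top b_l/K_G$. Here $K_G\le\pi/(2\log(1+\sqrt2))<1/0.561$ [11].

Let the $a_i$ have Gram matrix $\Sigma$, let the $b_l$ form an $\varepsilon$-net of the unit sphere, and output $x$. Its law depends only on $\Sigma$ and the net. For every row,
$$\mathbf E|w_j^\top x|\ge\max_l\mathbf E[y_l\,w_j^\top x]\ge(1-\varepsilon)\sigma_j/K_G.$$
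Summing over $j$ gives $\mathbf E\ell(x)\ge(1-\varepsilon)F/K_G$.

**Part (iii).** Let $\varphi$ be the standard Gaussian density, and let $T(\eta)=2\int_\eta^\infty\varphi$. For nonzero $z\in\{0,\pm1\}^b$, define $\eta_z\ge0$ by $T(\eta_z)=\|z\|_1/b$, and put $\eta_0=\infty$.

Let $\mathcal Z$ be the set of such vectors with a given positive support size, and let $\eta$ be the common value of $\eta_z$. For $g\sim N(0,I_b)$,
$$\mathbf E\max_{z\in\mathcal Z}g^\top z\le b\,T(\eta)\,\eta+b\,\mathbf E(|g_1|-\eta)_+=2b\,\varphi(\eta).$$
Under $Q$, the Chevet–Gordon inequality [25] gives
$$\mathbf E\max_{z\in\mathcal Z}|Gz|\le\mathbf E\max_{z\in\mathcal Z}g^\top z+\sqrt a\max_{z\in\mathcal Z}|z|.$$
The maximum on the left is a $\sqrt b$-Lipschitz function of $G$, and $\sqrt{ab}\le\varepsilon b$. By Gaussian concentration and a union bound over support sizes, with $Q$-probability at least $1-be^{-a/2}$,
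$$|Gz|\le2b\,(\varphi(\eta_z)+\varepsilon)\qquad\text{for all }z\in\{0,\pm1\}^b.\tag{8}$$
Under $P$, on the other hand, with probability $1-o(1)$,
$$|Gs|\ge u^\top Gs=\xi^\top s\ge(1-2\varepsilon)b.\tag{9}$$

*Cases $(\infty,2)$ and $(2,1)$.* In the first case take $J=G$ and $b=n$. In the second take $J=G^\top$ and $b=\lceil n/\varepsilon^2\rceil$, so that $a=n$. In both cases $\|J\|_{p,q}=\|G\|_{\infty,2}$. This norm is at most $L_0=(\sqrt{2/\pi}+2\varepsilon)b$ under Eq. 8, and at least $L_1=(1-2\varepsilon)b$ under Eq. 9.

*Case $(\infty,1)$.* Take $b=n$ and $J=G^\top G/n-I/5$, a finite form of the operator of [23]. For sign vectors $x,y$, put $z=(x+y)/2$. Under Eq. 8,
$$y^\top Jx\le\frac{|Gz|^2}n-\frac{2\|z\|_1-n}5\le n\big(\Gamma(\eta_z)+4\varepsilon\big),\qquad\Gamma(\eta)=4\varphi(\eta)^2-\frac{2T(\eta)-1}5.$$
We have $\Gamma'(\eta)=8\varphi(\eta)\big(\frac1{10}-\eta\varphi(\eta)\big)$, and $\eta\varphi(\eta)$ is unimodal on $[0,\infty)$. So the supremum of $\Gamma$ is the larger of $\Gamma(\infty)=1/5$ and its value at the first zero of $\Gamma'$. That zero is $\eta=0.2592\ldots$, where $\Gamma=0.4770\ldots<0.4775$.

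Hence $\|J\|_{\infty,1}\le L_0=(0.4775+4\varepsilon)n$ under Eq. 8. Under Eq. 9, $\|J\|_{\infty,1}\ge s^\top Js\ge L_1=(0.8-4\varepsilon)n$.

*Conclusion.* In all three cases $L_0/L_1\le\rho_++O(\varepsilon)$. Given an adversary, run it on $J$ and accept if $\|J\hat x\|_q>L_0$. Each of its queries, and the final evaluation, costs at most four queries to $G$. By Eq. 8, this test accepts under $Q$ with probability at most $be^{-a/2}$.

If the adversary makes at most $c'_\varepsilon n/5$ queries, Lemma 9 shows that $\|J\hat x\|_q\le L_0$ with $P$-probability at least $1-\varepsilon$. Together with Eq. 9,
$$\mathbf E_P\,\frac{\|J\hat x\|_q}{\|J\|_{p,q}}\le\frac{L_0}{L_1}+\varepsilon+o(1)\le\rho_++O(\varepsilon).$$
The ratio of the adversary is at most this average. ∎
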